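# The Query Complexity of Sampling Sequence Models with Frozen Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A log-linear model can be sampled by drawing Gumbel noise once, storing it, and maximizing the perturbed scores at query time. Nearby models then usually return the same sample. We determine what this property costs when the output is a sequence of $n$ binary tokens and the model is a black box that reports next-token probabilities. Consider an approximately correct sampler whose stored randomness is independent of the model. Suppose that any two models within total variation distance $\delta$ receive the same sequence with probability at least $1/2$. We prove that, for $n^{-c}\le\delta\le 1/2$, its worst-case number of queries is

$$\exp\Big(\Omega\big(\log^{3/2}n\,/\sqrt{\log(1/\delta)}\big)\Big).$$

This is superpolynomial whenever $\delta=n^{-o(1)}$, although an ordinary sample takes $n$ queries. The bound needs no complexity assumption. An exact sampler matches it, up to the constant in the exponent, once $\delta$ is below an absolute constant.

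## 1. Introduction

Many uses of probabilistic models involve a series of closely related inference queries. Mussmann & Ermon (2016) amortize such a series by attaching Gumbel noise to every state in advance and answering each query with a maximum inner product search. The noise is *frozen*: it is drawn before the parameters are known and is reused afterwards. Every answer has the correct distribution, and the answers for similar parameters are strongly dependent.

The dependence is a drawback when independent samples are wanted (Mussmann et al., 2017), but it is also useful. If a small change in the model rarely changes the sample, then work done on that sample can be reused and outputs can be reproduced from a seed. Shared Gumbel noise is used in this way in speculative decoding (Daliri et al., 2025). Small changes are hard to avoid, since even hardware and batching alter the distribution of a deployed language model (Price et al., 2026).

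The construction enumerates the states, so for a language model it handles one token at a time. Repeating it along a sequence loses the guarantee. For example, $n$ fair coins and $n$ coins of bias $1/2+\delta/\sqrt n$ are at total variation distance $O(\delta)$, yet token-level Gumbel samples agree with probability at most $e^{-\delta\sqrt n}$. One Gumbel variable per sequence restores the guarantee, but leaves a search over $2^n$ states. Can a better design of the noise, or a better index, make this efficient?

We show that for black-box models none can. Every stable frozen-noise sampler needs $\exp(\Omega(\log^{3/2}n))$ next-token queries at constant $\delta$, however much computation it spends on the features and the noise. We also determine how the exponent depends on $\delta$. In particular, for every exact sampler with polynomially many queries, there are polynomially close models on which it almost always disagrees. The lower bound is our main contribution, and we include an algorithm to show that it is sharp.

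The result concerns samplers that, like that of Mussmann & Ermon, keep no record of earlier models. It does not cover algorithms that inspect a network's weights.

## 2. Background

### 2.1. Sequence Models

A *sequence model* on $\{0,1\}^n$ assigns a parameter $\theta(y)$ to each prefix $y$. It draws the next token from the log-linear distribution $P(b\mid y)\propto e^{\theta(y)\cdot\phi(b)}$, where we take $\phi(b)=b$. A *query* names an arbitrary prefix $y$ and returns $P(\cdot\mid y)$ exactly. We call a model *mild* if all its next-token probabilities lie in $[1/3,2/3]$.

Write $\mathrm{TV}$ for total variation distance and $h(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}$ for squared Hellinger distance. We have $h\le \mathrm{TV}\le\sqrt{2h}$, and applying a common randomized map does not increase $h$. For two-stage distributions $\bar\mu(y,y')=\mu(y)\mu_y(y')$ and $\bar\nu(y,y')=\nu(y)\nu_y(y')$,

$$h(\bar\mu,\bar\nu)=h(\mu,\nu)+\sum_y\sqrt{\mu(y)\nu(y)}\;h(\mu_y,\nu_y).\tag{1}$$

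### 2.2. Gumbel Variables and Frozen Noise

**Lemma 2.1.** *On a finite set, let $X_P=\operatorname{argmax}_x\{\log P(x)+G_x\}$, where the $G_x$ are independent standard Gumbel variables. Then $X_P\sim P$, and $\Pr(X_P=X_Q)\ge(1-\delta)/(1+\delta)$ with $\delta=\mathrm{TV}(P,Q)$.*

*Proof.* See Daliri et al. (2025, Theorem 3). □

The following definition keeps weak forms of these two properties and allows any method of achieving them.

**Definition 2.1.** *A frozen-noise sampler is a measurable deterministic query algorithm with a random seed whose law does not depend on the model. Write $X_P$ for its output on $P$. It is $(\alpha,\delta)$-stable on a class of models if, for all $P,Q$ in the class,*

- *the law of $X_P$ is within total variation distance $\alpha/4$ of $P$;*
- *$\Pr(X_P=X_Q)\ge\alpha$ whenever $\mathrm{TV}(P,Q)\le\delta$, where both runs use the same seed.*

We count only queries, in the worst case. The seed may therefore contain any data structure built from the features and the noise.

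#### 2.2.1. Methods for Correlated Sampling

Coupling distributions through a shared seed is known as correlated sampling (Broder, 1997; Kleinberg & Tardos, 2002; Holenstein, 2007). Bavarian et al. (2020) show that the bound in Lemma 2.1 is optimal in the worst case, without regard to running time. Bun et al. (2023) ask when correlated sampling can be efficient, and relate the question for sampling circuits to cryptographic assumptions. In our setting sampling, normalization and likelihood evaluation are all easy. We know of no earlier superpolynomial lower bound for it.

Our proofs borrow several ideas. Hellinger distance and squared cosine windows play similar roles in Barak et al. (2008) and Kindler et al. (2008). The telescoping of maxima in Lemma 5.4 follows Dekking & Host (1991). The exponent $3/2$ also occurs in the tree mechanism for private continual counting (Dwork et al., 2010; Chan et al., 2011), for which we recall a matching lower bound announced by Bairaktari and Larsen in 2026. That analogy guided our argument, although we use no privacy result. Our algorithm combines Gumbel processes and top-$k$ sampling (Maddison et al., 2014; Kool et al., 2019) with divide-and-conquer resampling (Lindsten et al., 2017).

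### 2.3. Fisher Information

A *chain density of length $N$* is a probability density $f$ on $\prod_{i=1}^N(\mathbb R\times\mathcal Z_i)$, where each $\mathcal Z_i$ is a finite measure space. Its coordinates are $(v_i,z_i)$. Gradients and translations act on $v$ only. The density has *radius $R$* if it is supported on $\max_i|v_i|\le R$. Its score and Fisher information are

$$S=\nabla f/f,\qquad I(f)=\mathbb E_f|S|^2,$$

with $I(f)=\infty$ if $f$ has no integrable weak gradient.

Let $f_t$ be the marginal density of the first $t$ coordinates, with $f_0=1$. Define the random variables

$$H_t=\log f_t,\qquad \operatorname{osc}f=\max_{0\le t\le N}H_t-\min_{0\le t\le N}H_t .$$

By *$\sigma$-noise* we mean a vector $\xi$ with independent coordinates of density $\sigma^{-1}\cos^2(\pi y/2\sigma)$ on $[-\sigma,\sigma]$. Each coordinate has variance at most $\sigma^2/3$.

**Lemma 2.2.** *If $a$ is an indicator function and $p(v)=\mathbb E\,a(v+\xi)$, then $|\nabla p|^2\le\pi^2p/\sigma^2$.*

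*Proof.* We have $\partial_ip=-\mathbb E[a(v+\xi)\ell(\xi_i)]$, where $\ell$ is the logarithmic derivative of the noise density. The variables $\ell(\xi_i)$ are orthogonal and have second moment $\pi^2/\sigma^2$. Apply Bessel's inequality. □

## 3. The Cost of Frozen Noise in Sequence Models

Our main result is the following.

**Theorem 3.1.** *There are absolute constants $c\in(0,1)$ and $n_0$ with the following property. Let $n\ge n_0$ and $\alpha,\delta\in(0,1/2]$, with $\alpha\delta\ge n^{-c}$. If a frozen-noise sampler makes at most $T$ queries and is $(\alpha,\delta)$-stable on mild models of length $n$, then*

$$\log T\ \ge\ \frac{c\,\log^{3/2}n}{\sqrt{\log(1/(\alpha\delta))}}.$$

**Corollary 3.2.** *Fix $k\ge1$ and put $\gamma=c^2/(4k^2)$. For large $n$, every frozen-noise sampler with exact marginals and at most $n^k$ queries admits mild models $P,Q$ with*

$$\mathrm{TV}(P,Q)\le n^{-\gamma}\qquad\text{and}\qquad\Pr(X_P=X_Q)<n^{-\gamma}.$$

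*Proof.* Otherwise Theorem 3.1 with $\alpha=\delta=n^{-\gamma}$ gives $T\ge n^{\sqrt2k}$. □

### 3.1. Density Formulation

We will turn a sampler into a chain density. Stability makes its Fisher information small, and a small query budget makes its oscillation small. The next theorem shows that these two properties conflict.

**Theorem 3.3.** *There is an absolute constant $c'>0$ such that the following holds. Let $N>1$ be a power of $4$, and let $f$ be a chain density of length $N$ and radius $1$. If $\Pr_f(\operatorname{osc}f\le m)\ge1/2$, then*

$$I(f)\ \ge\ \frac N2\exp\left(\frac{c'\log^3N}{(m+\log N)^2}\right).$$

The proof is in the appendix, and its idea is as follows. Expanding volume in one stretch of coordinates lowers all later values of $H_t$. If the maxima of $H_t$ before and after the stretch are usually within $L$ of each other, this expansion is detectable. That forces a relative increase of order $1/L^2$ in Fisher information. There are about $\log N$ scales, and the gaps between maxima add up across scales to $O(m)$. Thus $L$ is typically of order $m/\log N$, and the increases compound.

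### 3.2. Algorithm

The matching sampler keeps short weighted lists of continuations. For a large parameter $L$, set $q=\lceil e^{3L}\rceil$ and

$$g(s)=e^{s}\sin^2(\pi s/L)\quad(0\le s\le L-1),\qquad g(s)=g(L-1)\quad(s>L-1).$$

**Algorithm 1** Thin$(\mu)$

1. For each label $y$, read frozen arrival times $\Gamma_{y,1}<\Gamma_{y,2}<\cdots$ of an independent unit-rate Poisson process.
2. Among the scores $\log\mu(y)-\log\Gamma_{y,j}$, find the largest $s_1>\dots>s_{q+1}$, with labels $y_1,\dots,y_{q+1}$.
3. Return the probability distribution proportional to $\sum_{i\le q}g(s_i-s_{q+1})\mathbf 1_{y_i}$.

**Algorithm 2** List$(y,\ell)$

1. If $\ell=1$, query and return $P(\cdot\mid y)$.
2. Set $\mu=\text{List}(y,\lceil\ell/2\rceil)$.
3. For each $y'$ in the support of $\mu$, set $\mu_{y'}=\text{List}(yy',\lfloor\ell/2\rfloor)$.
4. Return Thin of the distribution $y'y''\mapsto\mu(y')\mu_{y'}(y'')$, using noise reserved for the pair $(y,\ell)$.

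The output is obtained by applying Lemma 2.1, with separate frozen noise, to $\text{List}(\varnothing,n)$.

**Theorem 3.4.** *For $1/n\le\delta\le1/2$ there is a choice of $L$ for which this sampler has exact marginals on all sequence models and makes $\exp\big(O(\log^{3/2}n/\sqrt{\log(1/\delta)})\big)$ queries. It satisfies $\Pr(X_P\ne X_Q)\le3\delta^{1/4}$ whenever $\mathrm{TV}(P,Q)\le\delta$.*

The proof is in the appendix. For large $n$ and $2n^{-c}\le\delta\le6^{-4}$, Theorems 3.1 and 3.4 show that the query complexity of $(1/2,\delta)$-stable sampling is

$$\exp\Big(\Theta\big(\log^{3/2}n/\sqrt{\log(1/\delta)}\big)\Big).$$

### 3.3. Analysis

We now deduce Theorem 3.1 from Theorem 3.3.

#### 3.3.1. The Hard Models

Let $r$ be the smallest odd integer that is at least $36\log n$. Let $N$ be the largest power of $4$ with $rN\le n$. An *environment* $u$ assigns a point $u_y\in\mathbb R/\mathbb Z$ to each internal node $y$ of the binary tree of depth $N$. Write $\|\cdot\|$ for distance to $0$ on the circle. Branch $b\in\{0,1\}$ at $y$ is *open* if $\|u_y-b/2\|<1/3$. A path is open if all its branches are open.

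Define the $3\pi$-Lipschitz function

$$\vartheta(a)=\frac\pi2\min\{1,\max\{0,\,6\|a\|-1\}\}.$$

The model $P_u$ starts at the root. At a node $y$ it does the following.

1. It draws a hidden bit $b$, equal to $1$ with probability $\sin^2\vartheta(u_y)$.
2. It emits $r$ independent tokens, each equal to $b$ with probability $2/3$.
3. It moves to the child given by the majority of those tokens.

After $N$ steps it pads the sequence with fair coins. Each sequence determines a path through its majorities.

The model is mild, and the answer to any query depends on at most one coordinate of $u$. The hidden bit always selects an open branch. By Hoeffding's inequality, a majority differs from its hidden bit with probability at most $e^{-r/18}\le n^{-2}$. So a sample from $P_u$ has an open path with probability at least $1-1/n$.

Set $\sigma=\delta/(20\sqrt N)$. If $u$ and $u'$ differ by at most $2\sigma$ at every node, their hidden bits have squared Hellinger distance at most $(6\pi\sigma)^2/2$. By (1),

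$$\mathrm{TV}(P_u,P_{u'})\le6\pi\sigma\sqrt N\le\delta.\tag{2}$$

#### 3.3.2. From a Sampler to a Density

*Proof of Theorem 3.1.* Draw $u$ uniformly and draw independent $\sigma$-noises $\xi,\xi'$. Run the sampler on $P_{u+\xi}$ and $P_{u+\xi'}$. By (2) and stability, with probability at least

$$\alpha-2(\alpha/4+1/n)\ge\alpha/3$$

both runs return the same path, and this path is open in both environments. Fix a seed for which this bound holds.

For a path $x\in\{0,1\}^N$, define

$$p_x(u)=\Pr_\xi\big(\text{the run on }P_{u+\xi}\text{ returns the path }x,\text{ and }x\text{ is open in }u+\xi\big).$$

Then $\beta=\int\sum_xp_x(u)^2\,du\ge\alpha/3$. Put $f(x,u)=p_x(u)^2/\beta$.

To view $f$ as a chain density, let $v_i\in(-1/2,1/2]$ represent $u_{x_{<i}}-x_i/2$. Let $z_i$ consist of $x_i$ and the environment in the subtree rooted at the sibling of $x_{\le i}$. This change of coordinates preserves counting measure times Lebesgue measure. Since $f$ vanishes unless every $|v_i|\le1/3+\sigma<1/2$, we can extend it by zero to real $v_i$. It has radius $1$.

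*Fisher information.* Lemma 2.2 and $\sum_xp_x\le1$ give

$$I(f)\le\frac4\beta\sum_x\int|\nabla p_x|^2\le\frac{4\pi^2}{\beta\sigma^2}=O\!\left(\frac N{\alpha\delta^2}\right).\tag{3}$$

*Oscillation.* The first $t$ coordinates specify exactly the node $y=x_{\le t}$ and the environment outside the subtree of $y$. Let $a_y$ be the probability over $\xi$ that the run either reads a coordinate in this subtree or returns a path through $y$. Until its first such read, the run depends only on coordinates outside the subtree. Hence so does $a_y$.

Each query touches at most one subtree rooted at depth $t$, so $\sum_{|y|=t}a_y\le T+1$. Also, the sum of $p_x$ over paths through $y$ is at most $a_y$. Therefore

$$f_t\le\frac{a_y^2}\beta\le\frac1\beta,\qquad\mathbb E_f\big[f_t^{-1/2}\big]=\int\sqrt{f_t}\le\frac{T+1}{\sqrt\beta}.$$

By Markov's inequality and a union bound, with probability at least $1/2$ every $f_t$ is at least $\beta/(2N(T+1))^2$. On this event,

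$$\operatorname{osc}f\le m:=2\log\frac{2N(T+1)}\beta\le2\log(T+1)+O(\log n).$$

Now compare (3) with Theorem 3.3. Since $\log N\ge\frac12\log n$ for large $n$, we obtain

$$2\log(T+1)+O(\log n)\ \ge\ \Omega\!\left(\frac{\log^{3/2}n}{\sqrt{\log(1/(\alpha\delta))}}\right),$$

with absolute constants. The right side is $\Omega(c^{-1/2}\log n)$, so it absorbs the $O(\log n)$ term when $c$ is small. □

## 4. Conclusion

Frozen Gumbel noise gives correct samples that rarely change under small changes of the model. For black-box sequence models, obtaining both properties at a small constant distance costs $\exp(\Theta(\log^{3/2}n))$ queries, whatever the noise and whatever the index. Polynomial budgets tolerate only polynomially small changes.

An efficient method must therefore leave this setting. It can use the internal structure of the model, or it can remember the previous model. With query access to both models, rejection sampling gives an optimal coupling in $O(n)$ expected queries. Our hard models have exponentially many parameters, and the complexity for explicitly given networks is not settled here.

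## 5. Appendix

### 5.1. Proof of Theorem 3.3

Fix $\eta=1/50$ and $p_0=\eta^2/2$. In this subsection $n$ denotes a generic chain length. Define

$$\kappa(n,m)=\inf\big\{I(f)/n:\ f\text{ has length }n\text{ and radius }1,\ \Pr\nolimits_f(\operatorname{osc}f\le m)\ge p_0\big\},$$

where the spaces $\mathcal Z_i$ may also vary. We record three properties.

- The function $\kappa$ is nonincreasing in $m$, and it is infinite for $m<0$.
- We have $\kappa\ge1$, because $1=-\mathbb E[v_i\,\partial_i\log f]\le\|\partial_i\log f\|_2$ for each $i$.
- A density of radius $2$ with the same oscillation property has $I\ge n\kappa(n,m)/4$. To see this, replace $f(v,z)$ by $f(2v,z)$ and double the measure on each $\mathcal Z_i$. This preserves the law of the oscillation and multiplies $I$ by $4$.

We also need a rule for differentiation. Suppose $I(f)<\infty$, and let $\mathcal F_t$ be generated by the first $t$ coordinates. Then $\nabla H_t=S_t:=\mathbb E[S\mid\mathcal F_t]$. Let $D$ be a difference of two extrema of $H_t$ over sets of times, and let $\Phi$ be bounded with bounded continuous derivative. Then

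$$\nabla\big(f\,\Phi(D)\big)=f\,\big(\Phi(D)S+\Phi'(D)\nabla D\big),\tag{4}$$

where the gradient of each extremum is a random convex combination of the corresponding $S_t$. This follows from the Sobolev chain and product rules applied with $\log(f_t+\varepsilon)$ in place of $H_t$. One then lets $\varepsilon\to0$ along a subsequence on which the convex weights converge weakly.

**Lemma 5.1.** *Let $f,g$ be chain densities on the same space. If $\int_{\{\operatorname{osc}f\le m\}}\min(f,g)\ge\eta^2$, then $\Pr_g(\operatorname{osc}g\le m+19)\ge p_0$.*

*Proof.* Under $f$, the ratio $g_t/f_t$ is a nonnegative supermartingale starting at $1$. It ever exceeds $4/\eta^2$ with probability at most $\eta^2/4$. The same holds with $f$ and $g$ exchanged. Removing both events from $\{\operatorname{osc}f\le m\}$ leaves a set of $\min(f,g)$-measure at least $\eta^2/2$. On that set, $\operatorname{osc}g\le m+2\log(4/\eta^2)\le m+19$. □

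**Lemma 5.2.** *Suppose $f$ has radius $1$, finite Fisher information, and $\Pr_f(\operatorname{osc}f\le m)\ge p_0$. Then some $g$ of the same length and radius satisfies*

$$I(g)\le81\,I(f)/p_0,\qquad\Pr\nolimits_g(\operatorname{osc}g\le m+15)\ge1-\eta.$$

*Proof.* Take a smooth $\chi:\mathbb R\to[0,1]$ with $|\chi'|\le1$ that equals $1$ up to $m$ and $0$ from $m+2$ on. Let $g\propto f\,\chi(\operatorname{osc}f)^2$. The normalizing constant is at least $p_0$.

We have $|\nabla\operatorname{osc}f|\le2\max_t|S_t|$, whose $L^2(f)$ norm is at most $4\sqrt{I(f)}$ by Doob's inequality. By (4),

$$I(g)\le p_0^{-1}\,\mathbb E_f\big|\chi S+2\chi'\nabla\operatorname{osc}f\big|^2\le81\,I(f)/p_0.$$

Always $g_t/f_t\le1/p_0$. Under $g$, the supermartingale $f_t/g_t$ stays below $1/\eta$ with probability at least $1-\eta$. In that case $\operatorname{osc}g\le m+2+\log(1/(p_0\eta))\le m+15$. □

The next lemma converts a lower bound on $\kappa$ into a short vector field that expands volume. It is what allows the gains from different scales to multiply.

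**Lemma 5.3.** *Let $n\ge4000$, let $\kappa'$ be finite with $1\le\kappa'\le\kappa(n,m+19)$, and put $\sigma^2=4000/(n\kappa')$. For every $f$ of length $n$ and radius $1$, there is a vector field $W$ with weak divergence $d$ such that*

$$|W|\le\sigma,\qquad|d|\le1,\qquad\mathbb E_f\,d\ge\Pr\nolimits_f(\operatorname{osc}f\le m)-2\eta.$$

*Proof.* We suppress $z$ in the notation. Let $\xi,\xi'$ be independent $\sigma$-noises and let $\Delta=\xi-\xi'$. Put $a_\Delta(v)=\mathbf 1\{f(v)>f(v-\Delta)\}$, and define

$$W(v)=-\mathbb E\int_0^1\Delta\,a_\Delta(v+s\Delta)\,ds,\qquad d(v)=\mathbb E\big[a_\Delta(v)-a_\Delta(v+\Delta)\big].$$

For any integrable $G$ with integrable weak gradient,

$$\int W\cdot\nabla G=-\mathbb E\int a_\Delta(v)\big(G(v)-G(v-\Delta)\big)=-\int d\,G.$$

So $d$ is the divergence of $W$, and clearly $|d|\le1$. For a unit vector $e$ we have $|e\cdot W|\le\mathbb E|e\cdot\Delta|\le\sigma$. Writing $f^\xi=f(\cdot+\xi)$, we also have

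$$\mathbb E_f\,d=1-\beta,\qquad\text{where }\beta=\mathbb E\int\min(f^\xi,f^{\xi'}).$$

Suppose for a contradiction that $\beta>\Pr_f(\operatorname{osc}f>m)+2\eta$. Define

$$p_s(v)=\Pr_\xi\big(f^\xi(v)>s\big),\qquad g=\frac1\beta\int_0^\infty p_s^2\,ds.$$

Then $\iint p_s=1$, and $g$ is a probability density of radius $1+\sigma\le2$. By Cauchy–Schwarz and Lemma 2.2,

$$I(g)\le\frac4\beta\iint|\nabla p_s|^2\le\frac{4\pi^2}{\beta\sigma^2}<\frac{1000}{\sigma^2}=\frac{n\kappa'}4.\tag{5}$$

Next let

$$G_\xi=\int_0^\infty\mathbf 1\{f^\xi>s\}\,p_s\,\mathbf 1\{p_s\ge\eta\}\,ds.$$

This function satisfies $G_\xi\le f^\xi$ and $\eta G_\xi\le g$. Moreover $\mathbb E\int G_\xi=\iint p_s^2\,\mathbf 1\{p_s\ge\eta\}\ge\beta-\eta$. Hence, for some $\xi$,

$$\int_{\{\operatorname{osc}f^\xi\le m\}}\min(f^\xi,g)\ge\eta\big(\beta-\eta-\Pr\nolimits_f(\operatorname{osc}f>m)\big)\ge\eta^2.$$

Lemma 5.1 and the radius-$2$ property now give $I(g)\ge n\kappa(n,m+19)/4$, which contradicts (5). □

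**Lemma 5.4.** *There is an absolute constant $c_1\in(0,1)$ such that the following holds. Let $n\ge4000$, let $j$ be a positive integer, and let $w>0$. Put $L=16w/j$, and suppose that $A:=j/(64(L+3)^2)-1$ is at least $1$. Then, for every $m$,*

$$\kappa(4^jn,m)\ge c_1\min\big\{\kappa(n,m+34-w),\ A\,\kappa(n,m+34)\big\}.$$

*Proof.* Put $k=4^j$ and $m'=m+15$. By Lemma 5.2, at the price of a constant factor, it suffices to bound $I(f)/(kn)$ for $f$ of length $kn$ and radius $1$ with $I(f)<\infty$ and $\Pr(\operatorname{osc}f\le m')\ge1-\eta$.

Split the coordinates into $k$ blocks of length $n$. Let $M_b$ and $o_b$ be the maximum and the oscillation of $H_t$ over $(b-1)n\le t\le bn$. Given $\mathcal F_{(b-1)n}$, block $b$ has a conditional chain density $f^{(b)}$, whose oscillation is $o_b$. Let $S^{(b)}$ be the part of $S$ in block $b$. The score of $f^{(b)}$ is $\mathbb E[S^{(b)}\mid\mathcal F_{bn}]$, so

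$$I(f)\ge\sum_b\mathbb E\,I(f^{(b)}).\tag{6}$$

**Case 1: $\frac1k\sum_b\Pr(o_b\le m'-w)\ge\eta$.** Choose $b$ uniformly and draw its prefix from $f$. With probability at least $\eta-p_0\ge\eta/2$, the density $f^{(b)}$ gives mass at least $p_0$ to $\{o_b\le m'-w\}$. By (6),

$$I(f)\ge\frac\eta2\,kn\,\kappa(n,m'-w),$$

which suffices by monotonicity.

**Case 2: this average is less than $\eta$.** Let $\mathcal B$ consist of the $4$-adic intervals of blocks of sizes $4,4^2,\dots,4^j$, so that $\sum_{B\in\mathcal B}|B|=kj$. Write $B_1,\dots,B_4$ for the consecutive quarters of $B$. Set

$$M_B=\max_{b\in B}M_b,\qquad D_B=M_{B_1}-M_{B_3}.$$

*Step 1: most of the gaps $D_B$ are small.* Let $M=\max_bM_b$, and call block $b$ *low* if $M_b<M-w$. When $\operatorname{osc}f\le m'$, every low block has $o_b\le m'-w$. So the expected number of low blocks is at most $2\eta k$.

Put $\tilde M_B=\max(M_B,M-w)$ and $\tilde D_B=\tilde M_{B_1}-\tilde M_{B_3}$. Then

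$$\tilde M_B\ge\frac14\sum_{i=1}^4\tilde M_{B_i}+\frac14|\tilde D_B|.$$

Multiply by $|B|$ and sum over $\mathcal B$. The maxima telescope, giving $\sum_B|B|\,|\tilde D_B|\le4kw$. Thus the intervals with $|\tilde D_B|>L$ have total size at most $kj/4$.

If $D_B\ne\tilde D_B$, an entire quarter of $B$ is low. At each of the $j$ sizes, such intervals have expected total size at most $8\eta k$. Consequently,

$$\sum_{B\in\mathcal B}|B|\Pr(|D_B|\le L)\ge kj\,(3/4-8\eta).\tag{7}$$

*Step 2: expanding fields.* Fix a finite $\kappa'$ with $1\le\kappa'\le\kappa(n,m+34)$. Apply Lemma 5.3, with $m'$ in place of $m$, to each conditional density $f^{(b)}$. The construction is explicit, so it is measurable in the prefix. It gives a field $W_b$ acting on block $b$, with divergence $d_b$. Both are $\mathcal F_{bn}$-measurable, and

$$|W_b|\le\sigma,\qquad|d_b|\le1,\qquad\mathbb E\,d_b\ge1-3\eta.$$

Let $r_b=-W_b\cdot S-d_b$. Then

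$$\sum_b\mathbb E\,r_b^2\le2\sigma^2I(f)+2k.\tag{8}$$

Integration by parts in block $b$, together with (4), gives

$$\mathbb E[\Phi'(D)\,W_b\cdot\nabla D]=\mathbb E[\Phi(D)\,r_b].\tag{9}$$

The same calculation with $\Phi=1$ and a fixed prefix gives $\mathbb E[r_b\mid\mathcal F_t]=0$ for $t\le(b-1)n$. Finally,

$$W_b\cdot S_t=\begin{cases}0,&t\le(b-1)n,\\-d_b-\mathbb E[r_b\mid\mathcal F_t],&t\ge bn.\end{cases}$$

*Step 3: small gaps force large scores.* Let $\lambda_B=\mathbf 1_{B_2}-\mathbf 1_{B_4}\in\mathbb R^k$, and set

$$W_B=\sum_b\lambda_B(b)W_b,\qquad r_B=\sum_b\lambda_B(b)r_b.$$

For times $t$ in $B_1$, we have $W_B\cdot S_t=0$. For times in $B_3$, we have $W_B\cdot S_t=-\sum_{b\in B_2}d_b-\mathbb E[r_B\mid\mathcal F_t]$. Hence

$$W_B\cdot\nabla D_B\ge\sum_{b\in B_2}d_b-\max_t\big|\mathbb E[r_B\mid\mathcal F_t]\big|.$$

Choose a smooth $\Phi$ with $|\Phi|\le L+1$, with $0\le\Phi'\le1$, and with $\Phi'=1$ on $[-L,L]$. Note that $\Phi'd_b\ge\Phi'-(1-d_b)$. Sum (9) over $b$ with weights $\lambda_B(b)$ and $D=D_B$, and apply Doob's inequality. This gives

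$$\frac{|B|}4\big(\Pr(|D_B|\le L)-3\eta\big)\le(L+3)\,\|r_B\|_2.\tag{10}$$

*Step 4: summing over scales.* The vectors $\lambda_B$ are mutually orthogonal, with $|\lambda_B|^2=|B|/2$. By Cauchy–Schwarz, Bessel's inequality and (8),

$$\sum_B\|r_B\|_2\le\Big(\sum_B\frac{|B|}2\Big)^{1/2}\Big(\sum_b\mathbb E\,r_b^2\Big)^{1/2}\le\sqrt{kj\,(\sigma^2I(f)+k)}.$$

By (7), the left sides of (10) sum to at least $\frac{kj}4(\frac34-11\eta)\ge kj/8$. Therefore

$$\sigma^2I(f)+k\ge\frac{kj}{64(L+3)^2},$$

which says that $I(f)\ge kA/\sigma^2=kn\,A\kappa'/4000$. Take the supremum over $\kappa'$. □

*Proof of Theorem 3.3.* We may assume $N\ge4000^2$. For smaller $N$ the claim follows from $\kappa\ge1$ if $c'$ is small. Write $N=4^J$, and set

$$\rho=1+16m/J,\qquad j=\lceil C\rho^2\rceil,\qquad w=\rho j,\qquad R=\lfloor J/(2j)\rfloor.$$

Then $L=16\rho$ in Lemma 5.4. Choose the absolute constant $C$ so that $A\ge4/c_1^2$ and $w\ge136$.

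We claim that $\kappa(N,m)\ge2^R$. This is immediate if $R=0$. Otherwise $R\ge J/(4j)$, and hence $m/w\le J/(16j)\le R/4$.

Apply Lemma 5.4 $R$ times. All lengths that occur are at least $\sqrt N\ge4000$. If $i$ counts the uses of the first term of the minimum, we obtain

$$\kappa(N,m)\ge\min_{0\le i\le R}\ c_1^R\,A^{R-i}\,\kappa\big(4^{J-Rj},\ m+34R-iw\big).$$

A term is finite only if $i\le(m+34R)/w\le R/2$. Each such term is at least $c_1^RA^{R/2}\ge2^R$, which proves the claim. Finally,

$$R+1\ge\frac J{2j}=\Omega\!\left(\frac{J^3}{(m+J)^2}\right).\qquad\square$$

### 5.2. Proof of Theorem 3.4

**Lemma 5.5.** *For all sufficiently large $L$ there is a number $\lambda\ge1$, with $\lambda=1+O(L^{-2})$, such that the following holds. For finitely supported distributions $\mu,\nu$ thinned with the same noise,*

$$\mathbb E\,\mathrm{Thin}(\mu)=\mu,\qquad\mathbb E\,h\big(\mathrm{Thin}(\mu),\mathrm{Thin}(\nu)\big)\le\lambda\,h(\mu,\nu).$$

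*Proof.* By Poisson superposition, the labels $y_i$ are independent samples from $\mu$ and are independent of the scores. This gives the first claim. Up to order, the gaps $\Delta_i=s_i-s_{q+1}$ for $i\le q$ are independent standard exponential variables.

Join $\sqrt\mu$ to $\sqrt\nu$ by a unit-speed great-circle arc $\sqrt{\mu_\tau}$, for $0\le\tau\le a$. Then $h(\mu,\nu)=1-\cos a$. At interior $\tau$, the function $\ell=\partial_\tau\log\mu_\tau$ has mean $0$ and variance $4$ under $\mu_\tau$.

Let $U(\tau)$ be the vector of square roots of the normalized weights in $\mathrm{Thin}(\mu_\tau)$, indexed by arrivals $(y,j)$. Almost surely no three scores coincide anywhere along the arc, so the normalizer stays positive. As $\sqrt g$ is Lipschitz and vanishes at $0$, the curve $U$ is continuous, and it is locally Lipschitz in the interior.

Write $\pi_i$ for the normalized weights, and put $\epsilon=g'/g-1$ and $\epsilon_i=\epsilon(\Delta_i)$. Then

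$$4|U'|^2=\operatorname{Var}_\pi\big[(1+\epsilon_i)(\ell(y_i)-\ell(y_{q+1}))\big]\le\sum_i\pi_i\big((1+\epsilon_i)\ell(y_i)-\epsilon_i\ell(y_{q+1})\big)^2.$$

Average over the labels, and then drop term $i$ from the denominator of $\pi_i$. This gives

$$\mathbb E|U'|^2\le q\,\mathbb E[V^{-1}]\int_0^\infty e^{-s}g\,\big((1+\epsilon)^2+\epsilon^2\big)\,ds,\tag{11}$$

where $V$ is a sum of $q-1$ independent copies of $g(\Delta)$, with $\Delta$ standard exponential.

Put $\psi(s)=\sin(\pi s/L)$. On $[0,L-1]$ the integrand in (11) is $\psi^2+2(\psi^2)'+8\psi'^2$. The remaining range contributes $\psi(L-1)^2\le\pi^2/L^2$. So the integral equals $\frac L2(1+O(L^{-2}))$, and the same is true of $\mathbb E\,g(\Delta)$.

Since $0\le g\le e^L$, Hoeffding's inequality gives

$$\Pr\big(V<(1-L^{-2})\,\mathbb EV\big)\le\exp\big(-\Omega(e^L/L^2)\big).$$

Also $g(s)\ge4L^{-2}\min(s,1)^2$. Keeping only the largest of five summands shows that $\mathbb E\,V^{-2}=O(L^4)$. Cauchy–Schwarz on the exceptional event now yields $q\,\mathbb E[V^{-1}]\le\frac2L(1+O(L^{-2}))$. Hence (11) is at most some $\lambda\ge1$ with $\lambda=1+O(L^{-2})$.

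The squared length of the curve $U$ therefore has expectation at most $\lambda a^2$. Merging arrivals with equal labels does not increase $h$. The function $F(s)=1-\cos\min(\sqrt s,\pi)$ is concave and nondecreasing, with $F(0)=0$. Thus

$$\mathbb E\,h\big(\mathrm{Thin}(\mu),\mathrm{Thin}(\nu)\big)\le F(\lambda a^2)\le\lambda F(a^2)=\lambda\,h(\mu,\nu).\qquad\square$$

*Proof of Theorem 3.4.* We prove two statements by induction on $\ell$.

1. The mean of $\text{List}(y,\ell)$ is the true law of the next $\ell$ tokens after $y$.
2. For two models, the expected value of $h$ between their lists is at most $\lambda^{\lceil\log_2\ell\rceil}$ times its value between their true laws.

Both are clear for $\ell=1$. In a recursive call, the first half, the second half and the thinning use disjoint noise. So the composed list is unbiased. By Cauchy–Schwarz, $\mathbb E\sqrt{\mu(y')\nu(y')}\le\sqrt{\mathbb E\mu(y')\,\mathbb E\nu(y')}$. Taking expectations in (1) therefore shows that composition preserves the inductive factor. By Lemma 5.5, thinning preserves the mean and costs one more factor of $\lambda$.

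Choose $L=C\sqrt{\log n/\log(1/\delta)}$, with $C$ large enough that Lemma 5.5 applies and $\lambda^{\lceil\log_2n\rceil}\le\delta^{-1/2}$. The output has exact marginals. Let $\mu,\nu$ be the final lists for $P,Q$. Lemma 2.1 and $h(P,Q)\le\delta$ give

$$\Pr(X_P\ne X_Q)\le2\,\mathbb E\,\mathrm{TV}(\mu,\nu)\le2\sqrt{2\,\delta^{-1/2}\,\delta}\le3\delta^{1/4}.$$

Each call makes at most $q+1$ recursive calls. The number of queries is therefore at most $(q+1)^{\lceil\log_2n\rceil}=\exp(O(L\log n))$. □
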